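# The limits of genetic repair: optimal mutation operators for evolution strategies with multi-recombination on the noisy sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution strategies that average their best offspring can afford large mutations, and large mutations help to overcome noise. Arnold and Beyer found that with independent Gaussian mutations this compensation is incomplete in finite-dimensional search spaces. Their analysis leaves open how much of the loss is due to the mutation operator and how much is inherent in selecting and averaging.

We optimize the $(\mu/\mu_I,\lambda)$-evolution strategy over all rotation-invariant joint distributions of its mutation vectors. These may be dependent and may be tuned to the noise strength and the distance from the optimum. The fitness function is the sphere in dimension $N\ge3$, and every offspring is evaluated with independent Gaussian noise of the same normalized strength $\sigma_\varepsilon^*=\kappa N$. We prove that the maximal progress per evaluation is within absolute constant factors of $\sqrt{\ln(e+\kappa)}/(1+\kappa)$. For $N,\kappa\to\infty$ with $\ln\kappa=o(N)$, we obtain the limiting optimal progress law for all population sizes, and the maximal efficiency is asymptotic to $(3-2\sqrt2)\sqrt{2\ln\kappa}/\kappa$. For $\lambda\le e^N$ and any noise strength, we also determine, up to logarithmic factors, how close to the optimum one generation can get.

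*Keywords:* Evolution strategies; Noise; Genetic repair; Mutation operators; Lower bounds

## 1. Introduction

Evolution strategies (ES) improve candidate solutions by repeated mutation, selection, and recombination. They are often applied where fitness can be measured only with error. Their theory asks how the progress of one generation depends on the dimension $N$, the noise strength, and the population size. Most answers concern one mutation operator, which adds an independent Gaussian vector to each offspring. Such an answer does not tell a designer whether a different operator would have done better.

The $(\mu/\mu_I,\lambda)$-ES moves to the average of the $\mu$ best of $\lambda$ offspring. Averaging shortens those parts of the mutations that do not point towards the optimum, an effect that Beyer [6] named *genetic repair*. Arnold and Beyer [2] derived an approximate progress law for this strategy on the finite-dimensional noisy sphere. With normalized mutation strength $\sigma^*$ and normalized noise strength $\sigma_\varepsilon^*$, the gain from selection in their law is divided by

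$$\sqrt{1+\sigma_\varepsilon^{*2}/\sigma^{*2}+\sigma^{*2}/2N}.$$

The last two summands have product $\sigma_\varepsilon^{*2}/2N$, so they cannot both be small once $\sigma_\varepsilon^*$ reaches the order of $\sqrt N$. Arnold and Beyer concluded that there is a finite optimal population size, and that no population size restores the noise-free efficiency. However, the last summand stems from the fluctuating length of a Gaussian vector, which a designer is free to remove.

Several alternatives have been examined individually. Rudolph [13] and de Nobel et al. [9] consider non-Gaussian mutations, and Auger et al. [5] consider mirrored ones. Meunier et al. [11] sample uniformly from a ball and obtain a squared error of order $1/\lambda$ on the noise-free sphere. Rescaled mutations [7], weighted recombination [1], and evolutionary gradient search [3] reduce the effects of noise by changing the update rule itself.

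The general lower bounds known to us do not determine what is possible with the original update rule. The counting arguments of Teytaud and Gelly [16] and of Fournier and Teytaud [10] do not become stronger with the noise. Astete-Morales et al. [4] assume that sampling takes place on the scale of the distance to the optimum, and Shamir [14] lets the noise grow with the norm of the query. In the environment of [2], the noise has the same strength wherever the offspring are placed. There, $2N$ sufficiently distant evaluations reveal the optimum to any accuracy. Any limit must therefore come from the way the strategy uses its evaluations.

In this paper we determine that limit over all rotation-invariant mutation operators, independent or not. With $\kappa=\sigma_\varepsilon^*/N$, the maximal efficiency is of order

$$\frac{\sqrt{\ln(e+\kappa)}}{1+\kappa}$$

for every $N\ge3$ and every noise strength. Thus a suitable operator moves the onset of the decline from $\sqrt N$ to $N$, and no operator moves it further. In the limit $N,\kappa\to\infty$ with $\ln\kappa=o(N)$, we find the exact progress law and the exact constant in the efficiency.

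Section 2 describes the strategy, the environment, and the performance measures. Section 3 proves bounds that hold for every operator, constructs two operators, and combines these into the progress laws of Theorems 2 and 3. Section 4 discusses convergence, derives the maximal efficiency in Theorem 4, and explains the scope of the results. Section 5 concludes.

## 2. Algorithm, fitness environment, and performance measures

Section 2.1 specifies the admissible operators, Section 2.2 the noise model, and Section 2.3 the quantities to be optimized. Throughout, $N\ge3$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line, and $\phi$ and $\Phi$ are the standard normal density and distribution function.

### 2.1. The $(\mu/\mu_I,\lambda)$-ES with general mutations

Let $1\le\mu<\lambda$, and place the parental centroid at the origin. A *mutation operator* is any joint distribution of $z_1,\dots,z_\lambda\in\mathbb R^N$ that is unchanged when the same rotation is applied to all of the vectors. It may depend on $N$, $\mu$, $\lambda$, the noise strength, and the distance to the optimum. The offspring $z_i$ are evaluated once each, and the set $S$ of the $\mu$ apparently best is selected. The new centroid is the *progress vector*

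$$g=g_S=\frac1\mu\sum_{i\in S}z_i .$$

Every distribution of $z_1,\dots,z_\lambda$, and in particular every deterministic design, becomes a mutation operator after a common uniformly random rotation.

### 2.2. The noisy sphere

The function to be minimized is $f(x)=\|x-\theta\|^2$, and $R=\|\theta\|$. The perceived fitness of offspring $i$ is $f(z_i)-\sigma_\varepsilon\xi_i$, where $\sigma_\varepsilon>0$ and the $\xi_i$ are independent standard normal variables. We use the normalization of [2] and write

$$\sigma_\varepsilon^*=\frac{N\sigma_\varepsilon}{2R^2},\qquad \kappa=\frac{\sigma_\varepsilon^*}{N}.$$

We choose units such that $R=1$. Selection then retains the $\mu$ largest of the *scores*

$$Y_i=s_i+\xi_i,\qquad s_i=\frac{\theta\cdot z_i-\|z_i\|^2/2}{\kappa}.\tag{1}$$

By rotation invariance, we may take $\theta$ to be uniform on the unit sphere and independent of the mutations. In proving limits on performance, we may then condition on the $z_i$ and treat them as fixed.

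A coordinate $\alpha$ of a uniform unit vector has density at most $\sqrt N/2$ and satisfies the standard estimates

$$\mathrm E\alpha^2=\frac1N,\qquad \mathrm E\alpha^4\le\frac3{N^2},\qquad \mathrm Ee^{y\alpha}\le e^{y^2/2N},\qquad \mathrm P(|\alpha|>u)\le2e^{-Nu^2/2}.\tag{2}$$

The measure $\operatorname{cap}(\rho)$ of a spherical cap of Euclidean radius $\rho$ is proportional to $\int_0^\rho v^{N-2}(1-v^2/4)^{(N-3)/2}\,dv$. Hence, for every fixed $x\in\mathbb R^N$ and all $u,\rho\in(0,1]$,

$$\mathrm P(\|\theta-x\|\le u\rho)\le\operatorname{cap}(2u\rho)\le(3u)^{N-1}\operatorname{cap}(\rho).\tag{3}$$

### 2.3. Progress rate and efficiency

Let $r=\|\theta-g\|$. The normalized progress rate is $\varphi^*=N(1-\mathrm Er)$. We write $\hat\varphi^*(\lambda)$ for its supremum over $\mu$ and over all mutation operators. The *maximal efficiency* is

$$\hat\eta=\sup_{\lambda\ge2}\frac{\hat\varphi^*(\lambda)}{\lambda}.$$

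Zero mutations are admissible, so $0\le\hat\varphi^*(\lambda)\le N$. Moreover, $\hat\varphi^*$ is nondecreasing in $\lambda$. Indeed, an offspring added to a fixed configuration at distance $M\to\infty$ is selected with probability $o(1/M)$.

## 3. Performance

We limit the progress of an arbitrary operator in two ways. The bound in Section 3.1 is effective for small populations, and those in Section 3.2 for large ones. Section 3.3 constructs two operators, and Section 3.4 derives the optimal progress rate.

### 3.1. The two components of the progress vector

As in [2], we split the progress vector into an $A$-component, which points towards the optimum, and a $B$-component orthogonal to it:

$$a=\theta\cdot g,\qquad G=g-a\theta,\qquad b=\|G\|,\qquad r^2=(1-a)^2+b^2 .$$

The $A$-component can have a positive mean only if the selected set responds to changes of $\theta$. It responds only through near ties between selected and discarded offspring. Noise decides those same ties at random and so lengthens the $B$-component. We make this precise by integration by parts and an exchangeable pair, two tools from Stein's method [15]. The resulting inequality is akin to the fluctuation–response inequalities of statistical physics [8].

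Let $i\ne j$, and let $K$ be a set of $\mu-1$ other offspring. Write $K+i$ for $K\cup\{i\}$ and $G_S$ for the $B$-component of $g_S$. For given $\theta$, let $p_{Kij}(y)$ be the probability that, among the offspring other than $i$ and $j$, exactly those in $K$ have scores above $y$. The density of a tie between $i$ and $j$ for the last place beside $K$ is

$$T_{Kij}=\int\phi(y-s_i)\,\phi(y-s_j)\,p_{Kij}(y)\,dy .$$

Define

$$\Psi(x)=\frac{x}{\sqrt{1+\|x\|^2}},\qquad V(b)=\frac{b^2}{\sqrt{1+b^2}},$$

$$D_{Kij}=(G_{K+i}-G_{K+j})\cdot\big(\Psi(G_{K+i})-\Psi(G_{K+j})\big).$$

Since $\Psi$ is the gradient of a convex function, $D_{Kij}\ge0$.

The probability $\mathrm P(S\mid\theta)$ is the Gaussian measure of the polyhedron $\{\xi_i-\xi_j>s_j-s_i:\ i\in S,\ j\notin S\}$. Differentiating facet by facet, with gradients taken on the sphere, gives

$$\nabla\mathrm P(S\mid\theta)=\sum_{i\in S,\,j\notin S}T_{S\setminus\{i\},i,j}\,\nabla(s_i-s_j),\qquad \nabla(s_i-s_j)=\frac\mu\kappa\,(G_{K+i}-G_{K+j}).$$

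For fixed $g$ we have $\operatorname{div}G=-(N-1)a$ and $\nabla b^2=-2aG$. Thus $\operatorname{div}\Psi(G)=-(N-1)a\omega$, where

$$\omega=\frac1{\sqrt{1+b^2}}\left(1-\frac{b^2}{(N-1)(1+b^2)}\right)\in\left[(1+b^2)^{-3/2},\,(1+b^2)^{-1/2}\right].$$

The divergence of the tangent field $\sum_S\mathrm P(S\mid\theta)\Psi(G_S)$ integrates to zero over the sphere. Therefore

$$(N-1)\,\mathrm E[a\omega]=\frac\mu\kappa\,\mathrm E\sum_{i<j}\sum_KT_{Kij}D_{Kij}.\tag{4}$$

For $H\ge1$, write $T_{Kij}=T'_{Kij}+T''_{Kij}$, where $T'_{Kij}$ is the part of the integral on which $|y-s_i|\le H$ and $|y-s_j|\le H$.

**Lemma 1.** *For every $\theta$ and every $H\ge1$,*

$$\sum_{i<j}\sum_KT'_{Kij}D_{Kij}\le250\,H\,\mathrm E[V(b)\mid\theta].$$

**Proof.** Fix $\theta$, and cut the real line into intervals of length $1/H$. Let $m_i(I)$ be the infimum of the density of $Y_i$ on the interval $I$. We generate the scores independently as follows. With probability $m_i(I)/H$, offspring $i$ is declared *free in $I$*, and its score is uniform on $I$. If it is free in no interval, its score is drawn from the normalized remainder of its density. Let $n_I$ be the number of offspring free in $I$.

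*Step 1: exchanging free offspring.* Condition on these declarations, on the scores of the offspring that are not free, and on the unordered set of free scores in each interval. At most one interval contains both selected and discarded free offspring. If there is none, $G$ is determined. Otherwise, the selected free offspring of that interval $I$ form a uniformly random subset of a fixed size.

Let $\bar G$ be the conditional mean of $G$. Summing over the selected $i$ and the discarded $j$ that are free in $I$, and writing $K=S\setminus\{i\}$, we have

$$\sum_{i,j}(G_{K+i}-G_{K+j})=n_I\,(G-\bar G).$$

Take the inner product with $\Psi(G)$ and use the symmetry under exchange of $i$ and $j$. The conditional mean of $\sum_{i,j}D_{Kij}/(2n_I)$ then equals that of $(G-\bar G)\cdot\Psi(G)$. The latter is at most twice the conditional mean of $\|G\|\,\|\Psi(G)\|=V(b)$, because both factors are increasing functions of $b$. Removing the conditioning gives

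$$\sum_I\sum_{i\ne j}\sum_KD_{Kij}\;\mathrm E\!\left[\frac1{n_I};\ i,j\text{ free in }I,\ S=K+i\right]\le4\,\mathrm EV(b).\tag{5}$$

*Step 2: comparison with ties.* Fix $I,i,j,K$, and let $U$ be an independent uniform point of $I$. Let $\mathcal E$ be the event that $S=K+i$ and that $U$ separates the selected scores from the discarded ones. Condition on the declarations, with $i$ and $j$ free in $I$, and on all scores not free in $I$. We claim that under this conditioning

$$\mathrm P(\mathcal E)\le\frac{\mathrm P(S=K+i)}{n_I+1}.\tag{6}$$

Write $n=n_I$. Let $k$ members of $K+i$ be free in $I$, so that $1\le k<n$, and let $X_1>\dots>X_n$ be the ordered scores free in $I$. Let $J$ be the interval, possibly empty, of those thresholds that split the remaining scores as $K+i$ prescribes. Then

$$\mathrm P(S=K+i)=\binom nk^{-1}\mathrm P\big([X_{k+1},X_k]\cap J\ne\emptyset\big).$$

Let $Z$ be the $(k+1)$st largest of $X_1,\dots,X_n,U$. By exchangeability,

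$$\mathrm P(\mathcal E)=\binom nk^{-1}\mathrm P(U=Z\in J)=\binom nk^{-1}\frac{\mathrm P(Z\in J)}{n+1}.$$

Since $Z$ always lies in $[X_{k+1},X_k]$, inequality (6) follows.

Consequently, the expectation on the left of (5) is at least

$$\mathrm P(i,j\text{ free in }I,\ \mathcal E)=\frac{m_i(I)\,m_j(I)}{H}\int_Iu(y)\big(1-u(y)\big)\,p_{Kij}(y)\,dy,$$

where $u(y)\in[0,1]$ is the relative position of $y$ in $I$. If $y\in I$ and $|y-s_i|\le H$, then $m_i(I)\ge e^{-3/2}\phi(y-s_i)$. Finally, averaging over translations of the grid replaces $u(1-u)$ by $1/6$. This proves the lemma with the constant $12e^3<250$. $\square$

**Theorem 1.** *If $H=\sigma_\varepsilon^*/(3000\mu)\ge1$, then every mutation operator satisfies*

$$\varphi^*\le\tfrac32\sqrt N\,\lambda^2e^{-H^2/4}.$$

**Proof.** Let $\Delta=s_i-s_j$. On the domain of $T''_{Kij}$ we have $(y-s_i)^2+(y-s_j)^2\ge H^2$. Since $\sum_Kp_{Kij}\le1$,

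$$\sum_KT''_{Kij}\le\frac{e^{-H^2/4}}{2\pi}\int e^{-[(y-s_i)^2+(y-s_j)^2]/4}\,dy=e^{-H^2/4}\phi(\Delta/2).$$

With $d=\|z_i-z_j\|/\kappa$, we have $(\mu/\kappa)D_{Kij}\le2d$. Also, $\Delta$ is a constant plus $d$ times a coordinate of $\theta$, so the density bound gives $\mathrm E[d\,\phi(\Delta/2)]\le\sqrt N$. The terms $T''$ therefore contribute at most $\sqrt N\lambda^2e^{-H^2/4}$ to (4). By Lemma 1, the terms $T'$ contribute at most $(N/12)\,\mathrm EV(b)$. As $N/(N-1)\le3/2$,

$$\mathrm E[a\omega]\le\tfrac18\,\mathrm EV(b)+\tfrac32N^{-1/2}\lambda^2e^{-H^2/4}.\tag{7}$$

Write $\omega=\cos\chi$ with $0\le\chi<\pi/2$. The bounds on $\omega$ give

$$\sin\chi\ge\frac b{\sqrt{1+b^2}},\qquad \tan^2\frac\chi2=\frac{1-\omega}{1+\omega}\le\frac12\ln\frac1\omega\le\frac34b^2 .$$

From $r\ge(1-a)\cos\chi+b\sin\chi$ we obtain

$$1-r\le a\omega-\Big(b-\tan\frac\chi2\Big)\sin\chi\le a\omega-\tfrac18V(b).$$

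Taking expectations and using (7) completes the proof. $\square$

### 3.2. Reduction to exponential selection

For large populations we compare the strategy with a simpler kind of selection. An *exponential rule with gain $\beta>0$* consists of finitely many points $g_\iota\in\mathbb R^N$ and weights $\nu_\iota>0$. Given $\theta$, it returns $g=g_\iota$ with probability

$$Q(\iota\mid\theta)=\nu_\iota\exp\big(\beta\,\theta\cdot g_\iota-\Lambda(\theta)\big).$$

The normalizing function $\Lambda$ is smooth and convex on all of $\mathbb R^N$. We write $\mathrm E_Q$ and $\mathrm P_Q$ for expectation and probability under such a rule, with $\theta$ uniform on the unit sphere.

**Lemma 2.** *For every mutation operator, every $H\ge4$, and every measurable $F\ge0$,*

$$\mathrm EF(\theta,g)\le\lambda\exp\big(C\lambda e^{-H^2/2}\big)\,\sup_Q\mathrm E_QF(\theta,g),$$

*where the supremum is over the exponential rules with gain $\beta=H\mu/\kappa$.*

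**Proof.** The logistic density $k_H(x)=He^{-Hx}/(1+e^{-Hx})^2$ has Fourier transform $(\pi t/H)/\sinh(\pi t/H)$. Let

$$m(x)=\frac H{2\pi}\int_{-\pi/H}^{\pi/H}\phi(x+\mathrm iy)\,dy=\phi(x)\,\frac H\pi\int_0^{\pi/H}e^{y^2/2}\cos(xy)\,dy .$$

The Fourier transform of $m$ is $e^{-t^2/2}\sinh(\pi t/H)/(\pi t/H)$. Hence $\phi=m*k_H$ and $\int m=1$.

On the range of integration, $0\le e^{y^2/2}-1\le6/H^2$. Moreover, $\sin(\pi u)/(\pi u)\ge1-|u|$ for $|u|\le1$. It follows that $|m|\le2\phi$ everywhere and that $m(x)\ge0$ for $|x|\le H-6/H$. The positive part $m_+$ therefore has mass at most $1+Ce^{-H^2/2}$, and $\phi\le m_+*k_H$.

At the cost of a factor $\exp(C\lambda e^{-H^2/2})$, we may thus replace each $\xi_i$ by an independent sum $u_i+\zeta_i$. Here $u_i$ has density proportional to $m_+$, and $\zeta_i$ has density $k_H$.

For each $j$, define

$$g^{(j)}=z_j+\frac1\mu\sum_{i\ne j}(z_i-z_j)\,\mathbf 1\{Y_i>Y_j\}.$$

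If $j$ has rank $\mu$, then $g=g^{(j)}$. Hence $F(\theta,g)\le\sum_jF(\theta,g^{(j)})$. Now fix $j$, with no condition on its rank, and condition on $\zeta_j$ and all the $u_i$. Given $\theta$, the indicators are independent, with log-odds $H\,\theta\cdot(z_i-z_j)/\kappa$ plus constants. Thus $g^{(j)}$ follows an exponential rule with gain $H\mu/\kappa$. $\square$

**Lemma 3.** *Every exponential rule with gain $\beta$ has the following properties.*

(a) *If $\beta\le N/6$, then $\mathrm E_Q\exp\big(N(1-r^2)_+/8\big)\le3$.*

(b) *For $0<t\le1/4$,*
$$\mathrm E_Q\big[e^{t(Na-\beta b^2)};\ r\le1\big]\le\frac6t\,e^{Ct^2(N+\beta)}.$$

(c) *For $\rho=\min\{1,\sqrt{N/\beta}\}$ and $0<u\le1$, we have $\mathrm P_Q(r\le u\rho)\le e^{3N}(3u)^{N-1}$.*

**Proof.** For $t>0$ and $x\in\mathbb R^N$, let $\theta_x$ minimize $\frac12\|\theta'-x\|^2+(t/\beta)\Lambda(\theta')$ over $\theta'\in\mathbb R^N$. This is Moreau's proximal point [12], and it is continuous in $x$. With $\bar g=\nabla\Lambda(\theta_x)/\beta$, it satisfies $\theta_x+t\bar g=x$. Convexity of $\Lambda$ and the inequality $p\cdot q\le\|p+tq\|^2/4t$ give, for all $\theta$ and $\iota$,

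$$Q(\iota\mid\theta)\le Q(\iota\mid\theta_x)\,e^{\beta(\theta-\theta_x)\cdot(g_\iota-\bar g)}\le Q(\iota\mid\theta_x)\exp\Big(\frac\beta{4t}\|\theta+tg_\iota-x\|^2\Big).\tag{8}$$

Let $t\le1/4$. For fixed $g$ with $\|g\|\le2$, the map $\theta\mapsto W=(\theta-tg)/\|\theta-tg\|$ is a bijection of the unit sphere. Its Jacobian is

$$\frac{1-ta}{\|\theta-tg\|^N}\ge\frac12\exp\Big(Nta-\frac{Nt^2}2\|g\|^2\Big).$$

Fix a real number $y$ and apply (8) with $x=(1+ty)W$. For each $\iota$, change the variable of integration from $\theta$ to $W$. For each $W$, the probabilities $Q(\iota\mid\theta_{(1+ty)W})$ sum to one. Hence

$$\mathrm E_Q\Big[\exp\Big(Nta-\frac{Nt^2}2\|g\|^2-\frac\beta{4t}\|\theta+tg-(1+ty)W\|^2\Big);\ \|g\|\le2\Big]\le2.\tag{9}$$

Note that $r\le1$ implies $\|g\|\le2$ and $0\le a\le2$.

For (a), take $t=1/4$ and $y=0$. Since $\|\theta+tg-W\|\le3t\|g\|$ and $1-r^2=2a-\|g\|^2$, the exponent in (9) is at least

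$$\frac N8(1-r^2)+\Big(\frac{3N}{32}-\frac{9\beta}{16}\Big)\|g\|^2\ge\frac N8(1-r^2).$$

The event $r>1$ adds at most one to the expectation in (a).

For (b), we have $W=\theta-tG+O(t^2)$, with an absolute constant in the remainder. For $0\le y\le2$, therefore,

$$\theta+tg-(1+ty)W=t\big((a-y)\theta+2G\big)+O(t^2).$$

If $|a-y|\le t$, the exponent in (9) is at least $t(Na-\beta b^2)-Ct^2(N+\beta)$. Summing (9) over the at most $3/t$ integer multiples $y$ of $t$ in $[0,2]$ proves (b).

For (c), apply (8) with $t=1$ and $x=2w$, where $w$ is a unit vector. If $\|\theta-g_\iota\|\le u\rho$ and $\|\theta-w\|\le\rho$, the exponent is at most $9\beta\rho^2/4\le3N$. Let $\bar Q(\iota)$ be the average of $Q(\iota\mid\theta_{2w})$ over all unit vectors $w$. Integrating over $w$ shows that

$$Q(\iota\mid\theta)\operatorname{cap}(\rho)\le e^{3N}\bar Q(\iota)\qquad\text{whenever }\|\theta-g_\iota\|\le u\rho .$$

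Now integrate over $\theta$, use (3), and sum over $\iota$. $\square$

### 3.3. Two mutation operators

The first operator is meant for strong noise. It mutates a small fraction of the offspring by a fixed length and leaves the others unchanged. The unchanged offspring shorten the averaged step, so that recombination imitates the rescaled mutations of [7]. For $\kappa>1$, let

$$h=\sqrt{2\ln\kappa},\qquad \tau=\frac{\sigma_\varepsilon^*}{\lambda h}.\tag{10}$$

**Lemma 4.** *For every $\delta\in(0,1/4]$ there is a $\kappa_0(\delta)$ with the following property. If $\kappa\ge\kappa_0(\delta)$, $\tau\le2$, $\lambda\le\kappa e^N$, and $a_0\in[\delta,1]$, then some $\mu$ and some mutation operator achieve*

$$\mathrm Er^2\le(1-a_0)^2+\frac{1+\zeta}{1-2\delta}\,a_0\tau+\delta\tau,\qquad\text{where }\zeta=\min\Big\{4,\ \frac{32\ln\lambda}N+\frac4{\lambda^2}\Big\}.$$

**Proof.** All limits in this proof refer to $\kappa\to\infty$ with $\delta$ fixed, and are uniform in the other parameters. Put

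$$m=\lceil\kappa^{1-\delta}\rceil,\qquad k=\lfloor\delta\lambda/m\rfloor,\qquad n=km,\qquad \mu=\lambda-n+k\ge(1-\delta)\lambda .$$

Since $\tau\le2$, we have $k\to\infty$. Let $n$ offspring be *probes* $wu_i$, where the $u_i$ are independent uniform unit vectors. Place the other $\mu-k$ offspring at the origin. We first analyze the idealized step

$$\tilde g=\frac w\mu\sum_{k\text{ best probes}}u_i ,$$

whose components we denote by $\tilde a$ and $\tilde b$. Write $v=kw^2/\mu^2$, $\gamma=w/\kappa$, and $\alpha_i=\theta\cdot u_i$. The probes are ranked by $X_i=\gamma\alpha_i+\xi_i$. We consider only lengths $w$ with $v\le2\tau$, for which

$$\gamma^2/N\le2\lambda/(hk\kappa)=O(\kappa^{-\delta}).\tag{11}$$

*The mean.* The function $\psi(x)=\mathrm E[\alpha_1\mid X_1=x]$ is odd and increasing. For $x\ge0$, the estimates (2) give

$$\psi(x)=\frac{\mathrm E[\alpha\sinh(\gamma x\alpha)e^{-\gamma^2\alpha^2/2}]}{\mathrm E[\cosh(\gamma x\alpha)e^{-\gamma^2\alpha^2/2}]}\ge\frac{\gamma x}N\Big(1-\frac{3\gamma^2}{2N}\Big)e^{-\gamma^2x^2/2N}.$$

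Divide the probes into $k$ blocks of size $m$. The sum of the $k$ largest values $\psi(X_i)$ is at least the sum of the block maxima. With $p_x=\mathrm P(X_1>x)$, each block maximum has mean

$$\int_0^\infty\big(1-(1-p_x)^m-p_x^m\big)\,d\psi(x)\ge\big(1-2e^{-mp_{x_0}}\big)\psi(x_0)$$

for any $x_0>0$. Take $x_0=(1-\delta)h$. Then $p_{x_0}\ge\Phi(-x_0)/2=\kappa^{-(1-\delta)^2+o(1)}$, so $mp_{x_0}\to\infty$. Together with (11), this gives, for large $\kappa$,

$$\mathrm E\tilde a\ge(1-o(1))\frac{kw}\mu\,\frac{\gamma x_0}N=(1-o(1))\frac{v\mu x_0}{\sigma_\varepsilon^*}\ge(1-2\delta)\frac v\tau .$$

By continuity in $w$, we can therefore choose $w$ such that

$$\mathrm E\tilde a=a_0,\qquad v\le\frac{a_0\tau}{1-2\delta}.$$

*The fluctuations.* Given all $\alpha_i$ and $\xi_i$, the $B$-components of the probes are independent and centered. Hence $\mathrm E\tilde b^2\le v$.

Now resample one probe together with its noise. The sum of the selected $\alpha_i$ changes only if that probe is selected before or afterwards, which has probability at most $2k/n$. The change is at most twice the largest of the $n+1$ values $|\alpha_i|$ involved. The Efron–Stein inequality bounds the variance of the sum by half the total of the mean squared changes. This yields the bound $4k$ and, for any $u>0$, the bound

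$$4ku^2+4n(n+1)e^{-Nu^2/2}.$$

Taking $u^2=8\ln\lambda/N$ gives $\operatorname{Var}\tilde a\le\zeta v$. Thus

$$\mathrm E\|\theta-\tilde g\|^2\le(1-a_0)^2+(1+\zeta)v .$$

*The actual step.* We have $g=\tilde g$ unless some probe outranks an unchanged offspring. By Jensen's inequality and (2), the average of any $k$ of the $\alpha_i$, however chosen, has mean at most $\sqrt{2\ln m/N}$. Thus $a_0\le(kw/\mu)\sqrt{2\ln m/N}$. Combining this with (11), we obtain for large $\kappa$

$$\sqrt N\kappa^{2/3}\le w\le\sqrt N\kappa .$$

The noise-free score of each probe is therefore at most $-(w^2/2-w)/\kappa\le-N\kappa^{1/3}/4$. The exceptional event contributes at most

$$(1+w)^2\lambda^2\exp(-N^2\kappa^{2/3}/64)$$

to $\mathrm Er^2$. Since $\lambda\le\kappa e^N$ and hence $\tau\ge e^{-N}/h$, this is below $\delta\tau$ for large $\kappa$. $\square$

The second operator uses strongly dependent mutations. It arranges the offspring so that averaging the selected ones rounds each coordinate of $\theta$ to a fine grid. Let

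$$\ell=\ln(e+\lambda/N).$$

**Lemma 5.** *For all $\lambda\ge2$ and all noise strengths, some $\mu$ and some mutation operator achieve*

$$\mathrm Er^2\le C\left(\frac{\sigma_\varepsilon^*}\lambda+\frac{N^2\ell}{\lambda^2}\right).$$

**Proof.** We may assume $\lambda\ge\max\{24N,\sigma_\varepsilon^*\}$, as otherwise zero mutations suffice. Put

$$q=\lfloor\lambda/8\rfloor,\qquad \mu=6q,\qquad M=\lfloor q/N\rfloor,\qquad T=2\sqrt{\ell/N},$$

$$d=\max\{2T/M,\ \sqrt{\kappa/\mu}\},\qquad L=T+\mu d/2 .$$

Define a grid by $y_0=-T$ and $y_{m+1}=y_m+2(L+y_m)/\mu$ for $0\le m<M$. Its steps equal $d(1+2/\mu)^m$ and lie in $[d,2d]$. In particular, $y_M\ge T$.

Let $\mathbf 1$ be the all-ones vector and $e_k$ the $k$th coordinate vector. Before the common random rotation, the offspring are:

- $NM\le q$ *probes* $-L\mathbf 1+2(L+y_m)e_k$, for $1\le k\le N$ and $0\le m<M$;
- $4q$ *counterweights* at $\frac12(L-3T)\mathbf 1$;
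- *references* at $-L\mathbf 1$, which fill the remaining places and number between $3q$ and $5q$.

We measure scores relative to the noise-free score of a reference. By (1), probe $(k,m)$ then has noise-free score

$$\frac{2(L+y_m)(\theta_k-y_m)}\kappa .$$

This has the sign of $\theta_k-y_m$. Its magnitude is at least $|\theta_k-y_m|/d$, because $2(L+y_m)\ge\mu d$ and $\mu d^2\ge\kappa$.

We have $L\ge6NT$, and hence $\sqrt NL\ge36$. The counterweights have norm at most $\sqrt NL/2$, while all other offspring have norm at least $\sqrt{N-1}\,L$. The counterweights therefore lead in noise-free score by at least $NL^2/(8\kappa)\ge N\mu/32$. Gaussian tails and Hoeffding's inequality show that the following hold with probability at least $1-Ce^{-c\lambda}$:

- every counterweight outranks every probe and every reference;
- fewer than $q$ references score above $1$;
- more than $2q$ references score above $-1$.

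All offspring have norm at most $C\lambda^{3/2}$, so the complementary event contributes at most $C/\lambda^2$ to $\mathrm Er^2$.

On the good event, $2q$ places are left for probes and references, and references take at least $q$ of them. Hence every probe with score above $1$ is selected, and no probe with score below $-1$ is. The counterweights were placed so that the $k$th coordinate of $g$ equals

$$y_0+\sum_{m:\ (k,m)\text{ selected}}(y_{m+1}-y_m).$$

If exactly the probes with $y_m<\theta_k$ are selected, this differs from $\theta_k$ by at most $2d+(|\theta_k|-T)_+$.

Each probe that deviates from this pattern adds at most $2d$ to the error. It can deviate only if its noise satisfies $|\xi|\ge|\theta_k-y_m|/d-1$. The grid points are at least $d$ apart. By the triangle inequality in $L^2$, the number of probes in coordinate $k$ that meet this condition has second moment at most $C$. Finally, (2) gives $N\,\mathrm E(|\theta_k|-T)_+^2\le4e^{-2\ell}$. Altogether,

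$$\mathrm Er^2\le C\big(Nd^2+e^{-2\ell}+\lambda^{-2}\big),$$

which implies the claim. $\square$

This proof needs only $\|\theta\|\le1$. It also applies without noise, in which case no probe deviates. On the noise-free sphere of fixed dimension, averaging the best of $\lambda$ suitably placed points thus has squared error $O(\lambda^{-2}\ln\lambda)$, compared with order $\lambda^{-1}$ for the independent samples of [11].

### 3.4. The optimal progress rate

For strong noise, Lemma 3(b) and Lemma 4 give the same rate of exchange between $a$ and $b^2$. This yields a counterpart of the progress law of [2] in which the operator has been optimized.

**Theorem 2.** *Let $N\to\infty$ and $\kappa\to\infty$ with $\ln\kappa=o(N)$. Then, uniformly in $\lambda\ge2$,*

$$\frac{\hat\varphi^*(\lambda)}N=1-\sqrt{\bar\tau-\frac{\bar\tau^2}4}+o(1),\qquad\text{where }\bar\tau=\min\left\{2,\ \frac{\sigma_\varepsilon^*}{\lambda\sqrt{2\ln\kappa}}\right\}.\tag{12}$$

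**Proof.** It suffices to consider sequences along which the quantity $\tau$ in (10) converges to some $\tau_\infty\in[0,\infty]$.

The upper bound on $\hat\varphi^*$ is trivial if $\tau_\infty=0$. Otherwise $\lambda=O(N\kappa/h)$, so that $\ln\lambda$ and $\lambda e^{-h^2/2}=\lambda/\kappa$ are both $o(N)$. Apply Lemma 2 with $H=h$, for which $\beta\le N/\tau$. For fixed $\delta>0$ and $t\le1/4$, Lemma 3(b) and Markov's inequality give

$$\mathrm P\big(r\le1,\ a>b^2/\tau+\delta\big)\le\frac6t\exp\big(-t\delta N+Ct^2(1+1/\tau)N+o(N)\big).$$

For sufficiently small $t$, this tends to zero uniformly over $\mu$ and the operators. Outside this event, either $r>1$ or $b^2\ge\bar\tau(a-\delta)$. In the latter case,

$$r^2\ge(1-a)^2+\bar\tau a-2\delta\ge\bar\tau-\bar\tau^2/4-2\delta .$$

The last bound also holds when $r>1$. Letting $\delta\to0$ proves the upper bound.

For the lower bound, zero mutations suffice if $\tau_\infty\ge2$. If $0<\tau_\infty<2$, use Lemma 4 with $a_0=1-\tau_\infty/2$. There $\zeta\to0$ and $\delta$ is arbitrarily small, so $(\mathrm Er)^2\le\mathrm Er^2$ can be made at most $\tau_\infty-\tau_\infty^2/4+o(1)$. The case $\tau_\infty=0$ follows from the monotonicity of $\hat\varphi^*$ in $\lambda$. $\square$

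The next result needs no limit and covers weak noise as well. Let $\hat r(\lambda)=1-\hat\varphi^*(\lambda)/N$ be the infimum of the expected distance after one generation, relative to the distance before it.

**Theorem 3.** *For all $N\ge3$, $\sigma_\varepsilon^*>0$, and $2\le\lambda\le e^N$, with $\ell=\ln(e+\lambda/N)$,*

$$c\min\left\{1,\ \frac{\sigma_\varepsilon^*}{\lambda\sqrt\ell}+\frac{N^2}{\lambda^2}\right\}\le\hat r(\lambda)^2\le C\min\left\{1,\ \frac{\sigma_\varepsilon^*}\lambda+\frac{N^2\ell}{\lambda^2}\right\}.$$

**Proof.** The upper bound follows from Lemma 5 and $\hat r\le1$.

For the noise term of the lower bound, use Lemma 2 with $H=4\sqrt\ell$. Its prefactor is then at most $e^{CN}$. Lemma 3(c) gives

$$\mathrm P(r\le u\rho)\le e^{CN}(3u)^{N-1},\qquad \rho^2\ge\min\Big\{1,\ \frac{\sigma_\varepsilon^*}{4\lambda\sqrt\ell}\Big\}.$$

For a small absolute constant $u$, the probability is at most $1/2$. Thus $\mathrm Er\ge u\rho/2$.

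For the other term we count outcomes, as in [10]. Fix the noise. For each $j$, the vector $g^{(j)}$ from the proof of Lemma 2 is constant on the cells of an arrangement of fewer than $\lambda$ hyperplanes in $\mathbb R^N$. There are at most $\sum_{k\le N}\binom\lambda k\le(e+e\lambda/N)^N$ cells. By (3),

$$\mathrm P(r\le u)\le\lambda\,(e+e\lambda/N)^N(3u)^{N-1}.$$

Since $\lambda\le e^N$, this is at most $1/2$ for $u=c\min\{1,N/\lambda\}$. Taking the larger of the two lower bounds completes the proof. $\square$

## 4. Discussion

Section 4.1 relates the bounds to the residual location error. Section 4.2 optimizes the population size, and Section 4.3 explains which changes to the strategy the results cover.

### 4.1. Convergence properties

For Gaussian mutations of vanishing strength and constant $\sigma_\varepsilon$, Arnold and Beyer [2] found that progress ceases at

$$R_\infty^2\simeq\frac{N\sigma_\varepsilon}{4\mu\,c_{\mu/\mu,\lambda}},$$

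where $c_{\mu/\mu,\lambda}$ is the expected average of the $\mu$ largest of $\lambda$ standard normal variables. Theorem 1 shows that the scale $N\sigma_\varepsilon/\mu$ does not depend on the Gaussian operator. For any $n\ge1$, no operator reduces the expected distance by more than the fraction $1/n$ in one generation once

$$R^2\le\frac{c\,N\sigma_\varepsilon}{\mu\sqrt{\ln(\lambda n)}} .$$

Indeed, this condition ensures $H^2\ge8\ln(\lambda n)$ in Theorem 1. The statement concerns the progress rate, and we make no claim about stationary distributions.

### 4.2. Optimizing the efficiency

A small population cannot overcome the noise, while a large one cannot gain more than the whole distance to the optimum. The maximal efficiency lies between these two constraints.

**Theorem 4.** *For all $N\ge3$ and all $\sigma_\varepsilon^*=\kappa N>0$,*

$$c\,\frac{\sqrt{\ln(e+\kappa)}}{1+\kappa}\le\hat\eta\le C\,\frac{\sqrt{\ln(e+\kappa)}}{1+\kappa}.\tag{13}$$

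*If $N\to\infty$ and $\kappa\to\infty$ with $\ln\kappa=o(N)$, then*

$$\hat\eta\sim(3-2\sqrt2)\,\frac{\sqrt{2\ln\kappa}}\kappa ,\tag{14}$$

*and this value is asymptotically attained with $\lambda\sim\sigma_\varepsilon^*/\big((2-\sqrt2)\sqrt{2\ln\kappa}\big)$.*

**Proof.** Let $\kappa_1$ be a sufficiently large absolute constant.

*Weak noise.* Suppose that $\kappa\le\kappa_1$. Lemma 5, with $\lambda$ a large constant multiple of $N$, gives $\mathrm Er\le1/2$ and thus $\hat\eta\ge c$.

Conversely, for fixed mutations, $g$ takes at most $2^\lambda$ values. For any fixed $x$, the mean of $\|\theta-x\|^{2-N}$ is at most one, by Newton's formula for the potential of a sphere. Hence $\mathrm Er^{2-N}\le2^\lambda$. Jensen's inequality gives

$$\varphi^*\le N\,\mathrm E\ln(1/r)\le3\lambda\ln2 .$$

*Strong noise, small populations.* Suppose that $\kappa>\kappa_1$. We show that

$$\frac{\hat\varphi^*(\lambda)}\lambda\le\frac C\kappa\qquad\text{whenever }\tau\ge10^4 .\tag{15}$$

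If $\lambda\ge\kappa\ln\kappa$, apply Lemma 2 with $H=h$, for which $\beta\le N/\tau\le N/6$. Since $1-r\le(1-r^2)_+$, Lemma 3(a) and Jensen's inequality give

$$\varphi^*\le8\ln(3\lambda)+C\lambda/\kappa\le C\lambda/\kappa .$$

If $\lambda<\kappa\ln\kappa$, apply Theorem 1. Its parameter satisfies $H\ge10h/3$, and $N=3000H\mu/\kappa\le3000H\ln\kappa$. Hence

$$\frac{\varphi^*}\lambda\le C\kappa(\ln\kappa)^{3/2}\sqrt H\,e^{-H^2/4}\le C\kappa(\ln\kappa)^{3/2}e^{-H^2/8}\le\frac C\kappa ,$$

because $e^{-H^2/8}\le\kappa^{-25/9}$. This proves (15).

*Strong noise, large populations.* If $\tau<10^4$, then $\hat\varphi^*/\lambda\le N/\lambda=\tau h/\kappa$. Together with (15), this proves the upper bound in (13).

For the lower bound, use Lemma 4 with $\delta=1/4$, $a_0=1$, and $\lambda=\lceil44\sigma_\varepsilon^*/h\rceil$. It gives $\mathrm Er^2\le11\tau\le1/4$, and therefore $\hat\eta\ge N/(2\lambda)\ge ch/\kappa$.

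*The exact constant.* By (15), populations with $\tau\ge10^4$ have efficiency $o(h/\kappa)$. Applying Theorem 2 to the others gives

$$\frac\kappa h\,\hat\eta\to\max_{0\le\tau\le2}\ \tau\Big(1-\sqrt{\tau-\tau^2/4}\Big).$$

With $\tau=2(1-\cos\chi)$ and $0\le\chi\le\pi/2$, the expression to be maximized becomes $(\cos\chi+\sin\chi-1)^2$. Its maximum is $3-2\sqrt2$, attained at $\tau=2-\sqrt2$. $\square$

At the maximizer, $\tau-\tau^2/4=1/2$. In this limit, the most efficient population is therefore the one that just halves the objective value in each generation.

Theorem 4 also bears on the comparison between larger populations and repeated evaluation that is raised in [2]. Averaging $k$ evaluations of every offspring replaces $\kappa$ by $\kappa/\sqrt k$ and multiplies the cost by $k$. By (13), the resulting efficiency is at most $C\hat\eta/\sqrt k$. With optimal operators, extensive resampling is thus wasteful in every dimension $N\ge3$ and at every noise strength.

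### 4.3. Scope of the results

Our two operators are meant to show what is possible in the model of [2]. They are tuned to $R$ and $\sigma_\varepsilon$. They also place offspring far from the parent, and so rely on the exact shape of the sphere and on equal noise strength for all offspring. We do not expect (12) or (14) to be numerically accurate at moderate parameter values.

Every offspring is charged one evaluation, including the unchanged ones in Lemma 4. Not charging for them would amount to rescaling the step, which is a different update rule. Our limits on progress extend to that rule, because their proofs never use the form of the constant term $\|z_i\|^2/2$ in (1). If the step is $g/K$ for a fixed factor $K$, they apply to the vectors $z_i/K$ with $\kappa$ replaced by $\kappa/K$. An efficiency bounded away from zero therefore requires $K$ to be at least of order $\sigma_\varepsilon^*/N$, whatever the mutation operator. Recombination with general rank-dependent weights is not covered.

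## 5. Conclusion

We have determined how far the performance of the $(\mu/\mu_I,\lambda)$-ES on the sphere with Gaussian fitness noise can be improved by a rotation-invariant redesign of its mutations. The decline that the law of Arnold and Beyer predicts at normalized noise strengths of order $\sqrt N$ can be avoided. A decline at order $N$ cannot, since the near ties through which selection responds to the optimum also carry noise into the averaged step. The maximal efficiency is now known up to absolute constants for all $N\ge3$ and all noise strengths. It is known with its exact constant for $N,\kappa\to\infty$ with $\ln\kappa=o(N)$.

Three questions remain open: the exact limiting efficiency for fixed $\kappa$, the logarithmic gaps in Theorem 3, and the corresponding limits when the recombination weights are optimized together with the mutations.
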